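# CVaR-Constrained Reinforcement Learning from Episode Totals: The Sample Complexity Exponent in the Horizon, Accuracy and Risk Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many safety-critical tasks, damage is measured only when an episode ends. A recent polynomial PAC bound for Conditional Value-at-Risk (CVaR)-constrained reinforcement learning (RL) assumes that every step's risk cost is observed, although the constraint involves only their sum. We determine the price of dropping this assumption, for policies that use only states and actions. Consider $H$-step tabular MDPs with costs in $[0,1]$, $S\ge2H$ states, $A\ge2$ actions, risk level $\alpha\le1/2$ and accuracy $\varepsilon\le1/4$. Let $\ell=\log(1/\alpha)$. At constant confidence, the logarithm of the minimax sample complexity is
$$\ell+\min\big\{H,\ (H/\varepsilon)^{2/5}\ell^{1/5},\ \ell/\varepsilon^2\big\},$$
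up to factors polylogarithmic in $S,A,H,1/\varepsilon$ and $\ell$. For long horizons the complexity is therefore $(1/\alpha)^{\widetilde\Theta(1/\varepsilon^2)}$. The lower bound holds with known transitions. The upper bound, which is not computationally efficient, is polynomial in $S,A,H$ for fixed $\alpha,\varepsilon$. This polynomial dependence fails if policies and the benchmark may use one mid-episode report: then $\exp(\Omega(\sqrt H))$ episodes are needed at accuracy $1/32$.

## 1 INTRODUCTION

A dosimeter is read after a mission, and a robot's wear is measured at inspection. In such applications one wants to limit the tail of a total cost whose increments are never seen. The usual tail measure is (Rockafellar & Uryasev, 2000)
$$\mathrm{CVaR}_\alpha(W)=\min_{t\in\mathbb R}\big\{t+\tfrac1\alpha\mathbb E(W-t)^+\big\},\tag{1}$$
and the resulting control problem is
$$\min_\pi\ f(\pi):=\mathbb E_\pi\sum_{h=1}^Hz(s_h,a_h)\qquad\text{s.t.}\qquad\mathrm{CVaR}_\alpha(C^\pi)\le\tau,\tag{2}$$
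where $C^\pi=\sum_hc_h$ is the total risk cost.

Anonymous (2027) solves (2) with polynomially many episodes under a Slater condition. That algorithm reads every $c_h$. For expected costs this is unnecessary, since totals suffice for polynomial learning (Efroni et al., 2021). We ask how much of the CVaR guarantee survives with totals alone.

The answer is governed by
$$\ell=\log(1/\alpha),\qquad Q=\ell/\varepsilon^2,\qquad\Psi=\min\{H,\ (H^2Q)^{1/5},\ Q\}.$$

| Horizon | $H\le Q^{1/3}$ | $Q^{1/3}\le H\le Q^2$ | $H\ge Q^2$ |
|---|---|---|---|
| $\Psi$ | $H$ | $(H/\varepsilon)^{2/5}\ell^{1/5}$ | $\ell/\varepsilon^2$ |

Two difficulties arise. A lower bound must hide information in a sum of many bounded independent costs, while keeping the variance small enough that this information still affects CVaR. An upper bound must extrapolate between trajectories, although a few steps can suppress a whole frequency band of the total's distribution.

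Our contributions, all for $\alpha\le1/2$ and $\varepsilon\le1/4$, are the following.

1. For $S\ge2H$ and $A\ge2$, learning requires $\exp(\widetilde\Omega(\ell+\Psi))$ episodes (Theorem 7.1). The main construction realizes a Padé approximant of order $m$ as a ratio of characteristic functions of two sums. Each sum has $\widetilde O(m)$ terms of polylogarithmic size, and polylogarithmic total variance.
2. An elimination algorithm uses $(3SAH)^{\widetilde O(\ell+\Psi)}$ episodes, with unknown transitions and no Slater condition (Theorem 6.1). The exponents match up to polylogarithmic factors in all three regimes.
3. If policies and the benchmark may use one intermediate report, then $\exp(\Omega(\sqrt H))$ episodes are needed for $\varepsilon\le1/32$, $S\ge H$ and $A\ge2$ (Theorem 7.3).

The appendix contains complete proofs.

## 2 RELATED WORK

**CVaR RL with Per-Step Feedback.** The closest work is Anonymous (2027), whose cost model and PAC criterion we adopt. It also proves an $\Omega(SAH^2/(\alpha\varepsilon^2))$ lower bound for $\alpha\ge1/100$. Bastani et al. (2022), Wang et al. (2023) and Chen (2026) give polynomial regret bounds for CVaR objectives.

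**Trajectory Feedback.** Efroni et al. (2021) study our feedback model for expected returns. Zhao et al. (2024) and Ni & Lai (2026) treat risk-sensitive learning from preferences. There the return is a deterministic function of the trajectory, so no cost distribution has to be recovered. Chen et al. (2021) show that non-polynomial rewards make combinatorial bandits hard against an adversary who can correlate the arms. Our costs are independent and have fixed laws.

**Techniques.** The lower bound belongs to the moment-matching tradition (Cai & Low, 2011), and its rational function has the form Newman (1964) used to approximate $|x|$. Diakonikolas et al. (2016) learn a single sum of independent integer variables by Fourier methods. Our upper bound is an eluder-type argument (Russo & Van Roy, 2013). It uses the polynomial method for restricted intersections (Alon et al., 1991), sinc products in the manner of Ingham (1934), and a tail analogue of the Kolmogorov–Rogozin inequality (Rogozin, 1961).

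## 3 PROBLEM FORMULATION

An MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state. Its transition kernel $P$, mean performance cost $z$ and risk cost kernel $C$ are unknown and time-homogeneous. Both costs lie in $[0,1]$. Given $(s_h,a_h)$, the two costs and the next state are drawn independently of each other and of the past.

The learner observes the trajectory $\gamma=(s_1,a_1,\dots,a_H,s_{H+1})$ and the performance costs. Of the risk costs, it observes **only the total, after the episode**. Policies are randomized functions of past states and actions. We assume that (2) is feasible in this class, and write $f^*$ for its infimum.

**Definition 3.1.** An algorithm is *$(\delta,\varepsilon)$-correct* if, on every feasible instance, with probability at least $1-\delta$ it returns $\pi$ with $f(\pi)\le f^*+\varepsilon$ and $\mathrm{CVaR}_\alpha(C^\pi)\le\tau+\varepsilon$.

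Throughout, $\alpha\le1/2$, $\varepsilon\le1/4$ and $\iota=\log((2+\ell)/\varepsilon)$.

Let $W_\gamma$ be the total risk cost given $\gamma$, and put
$$u_\gamma(t)=\mathbb E(W_\gamma-t)^+,\qquad\phi_\gamma(\omega)=\mathbb Ee^{i\omega W_\gamma}=\prod_h\phi_{s_h,a_h}(\omega).$$
Primes and superscripts indicate other risk kernels. Let $d_\gamma(C')$ be the 1-Wasserstein distance between $W_\gamma$ and $W'_\gamma$. In this distance, $\mathrm{CVaR}_\alpha$ is $1/\alpha$-Lipschitz and $\phi(\omega)$ is $|\omega|$-Lipschitz.

## 4 TAIL RISK AND CHARACTERISTIC FUNCTIONS

We first identify the frequencies that matter for CVaR. Let $B_0,\dots,B_4$ be absolute constants, each sufficiently large given its predecessors. Set
$$\beta=\frac{\alpha\varepsilon}{32},\quad J=\lceil B_1\log(1/\beta)\rceil,\quad\Lambda=2B_0^3(1+\log J),\quad\theta=(\beta/H)^{B_2}.$$
Then $2\Lambda e^{-J}\le\beta$, $J=O(\ell\iota)$ and $\Lambda=O(\iota)$. Call $W$ *$(r,s)$-smooth* if $u(t)=\mathbb E(W-t)^+$ satisfies
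$$r\,\mathbb Ee^{-|W-t|/r}\le u(t)-u(t+\varepsilon/4)+s\qquad\text{for all }t.$$
Every variable is $(r,r)$-smooth. Moving $W$ by Wasserstein distance $\eta$ increases the required $s$ by at most $2\eta$.

**Lemma 4.1** (Low Frequencies Suffice). *Let $W,W'\in[0,H]$ and $1\le\Omega\le\Lambda/\beta$. If $W$ is $(\Lambda/\Omega,2\beta)$-smooth and $|\phi-\phi'|\le3\theta$ on $[0,\Omega]$, then $u(t+\varepsilon/4)\le u'(t)+4\beta$ for all $t$.*

**Lemma 4.2** (Many Noisy Steps Give Smoothness). *Let $W$ be a sum of independent bounded variables with characteristic functions $\phi_h$. Let $0<r\le\Lambda$ and $|\omega|\le2\Lambda/r$. If*
$$\sum_h\big(1-|\phi_h(\omega)|^2\big)\ge B_3\Lambda^2J(1+r^2/\varepsilon^2),$$
*then $W$ is $(r,\beta)$-smooth.*

## 5 AN ELIMINATION ALGORITHM

Set
$$N=3SAH,\quad\kappa=\lceil B_4\iota^5(\ell+\Psi)\rceil,\quad R=N^{3\kappa},\quad\eta=N^{-10\kappa},\quad\beta_1=\frac\beta{S^2AH^2}.$$

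**Lemma 5.1** (Estimation). *Each task below can be done with probability $1-\delta'$ using $\mathrm{poly}(N,1/\eta,1/\beta_1,\log(1/\delta'))$ episodes.*

*(a) Find $\widehat P,\widehat z$ such that, for every policy, the trajectory laws under $P$ and $\widehat P$ are within $\beta_1$ in total variation and $|\widehat f-f|\le\beta_1$.*

*(b) Test a given policy $\pi$: estimate its CVaR within $\varepsilon/8$, and return a set of kernels that contains $C$ and whose members $C'$ all satisfy $\mathbb E_{\gamma\sim\pi}d_\gamma(C')\le\eta^2$.*

### 5.1 Phase I: Learning the Dynamics

Compute $\widehat P,\widehat z$ by Lemma 5.1(a).

### 5.2 Phase II: Probing

Fix an action $a_0$. For each $(h,s)$, choose a policy that maximizes the $\widehat P$-probability of $s_h=s$. Let $\pi_{h,s,a}$ follow it before step $h$, play $a$ at step $h$, and play $a_0$ afterwards. Test all these policies. A kernel *survives* if it belongs to every set returned so far.

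### 5.3 Phase III: Optimistic Selection

In round $j=1,\dots,R$:

1. Consider the pairs $(C',\pi)$ in which $C'$ survives and $\pi$ has CVaR at most $\tau+\varepsilon/8$ under $(\widehat P,C')$. Choose $(C^j,\pi^j)$ minimizing $\widehat f$ among them, up to $\beta_1$.
2. Test $\pi^j$, and return it if its estimated CVaR is at most $\tau+7\varepsilon/8$.

Every call uses fresh episodes and $\delta'=\delta/(R+N)$. If no pair qualifies or all rounds pass, return any policy.

## 6 THEORETICAL GUARANTEES OF THE ALGORITHM

**Theorem 6.1** (Sample Complexity Upper Bound). *For $\alpha\le1/2$, $\varepsilon\le1/4$ and $\delta\in(0,1)$, the algorithm is $(\delta,\varepsilon)$-correct and uses at most*
$$(3SAH)^{O(\iota^5(\ell+\Psi))}\log^{O(1)}(e/\delta)$$
*episodes.*

Since $\Psi\le Q$, this is polynomial in $S,A,H$ for fixed $\alpha,\varepsilon$.

*Proof sketch.* Each failed round yields a trajectory and a frequency at which the chosen kernel is wrong and all later kernels are right. If the true characteristic function is large there, multiplicative relations between trajectories bound the number of such rounds. If it is small, we use variances at low frequencies, analytic continuation on short blocks at middle frequencies, and Lemma 4.2 with a rank argument at high frequencies. The last two arguments cost exponents of about $\sqrt{H\omega}$ and $\ell+Q/\omega^2$, whose balance gives $(H^2Q)^{1/5}$. Appendix B has the proof. □

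## 7 LOWER BOUNDS

**Theorem 7.1** (Sample Complexity Lower Bound). *There is an absolute $c>0$ with the following property. Let $\alpha\le1/2$, $\varepsilon,\delta\le1/4$, $S\ge2H$ and $A\ge2$. Every $(\delta,\varepsilon)$-correct algorithm uses, for some threshold and instance, at least*
$$c\max\big\{1/\alpha,\ \exp\big(c\Psi/\log^{17}(e\Psi)\big)\big\}$$
*episodes in expectation. This holds even if $P$, $z$ and a policy with zero risk cost are known.*

In this range, the minimax sample complexity $K^*$ at $\delta=1/4$, in the worst case over $\tau$, thus satisfies
$$\Omega(\iota^{-17})(\ell+\Psi)-O(1)\ \le\ \log K^*\ \le\ O\big(\iota^5\log(3SAH)\big)(\ell+\Psi).$$

For even $m$ and odd $k$, write $x=\cos^k\omega$ and
$$\mathcal R(\omega)=\frac{(1+x)^{m+1}+(1-x)^{m+1}}{2[(1+x)^m+(1-x)^m]}=\frac{1+x}2-\frac{x(1-x)^m}{(1+x)^m+(1-x)^m}.\tag{3}$$
Let $Z$ be $0$ with probability $1/2$, and otherwise a sum of $k$ independent signs. Then $\phi_Z=(1+x)/2$, and $Z$ has uniform parity.

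**Lemma 7.2** (Low-Variance Realization). *Let $m$ be large and even, and let $k$ be the least odd integer with $k\ge2\log_2m$. There are variables $X,Y$ with variance $O(k^8)$ such that $\phi_X=\mathcal R\phi_Y$ and $\phi_Y\ge0$. Each is a sum of at most $2mk$ independent symmetric variables with even integer values in $[-2k^2,2k^2]$.*

*Proof sketch of Theorem 7.1.* The agent makes $m$ binary choices. Up to shifting and scaling, a correct choice costs $X$ and a wrong one costs $Y+Z$. Any sequence with at least a quarter of its choices wrong has essentially the same total-cost law. The fully correct sequence has essentially that law conditioned to be even, which lowers its CVaR by $\widetilde\Omega(\sqrt{\ell/m})$. Lemma 7.2 lets us spread each choice over $d\le m$ steps. The gap becomes $\widetilde\Omega(d\sqrt\ell/m^{3/2})$, and we optimize subject to $md<H$. Appendices C and D have the proofs. □

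An intermediate report helps the learner, but it also strengthens the benchmark. The second effect can dominate.

**Theorem 7.3** (One Intermediate Report). *Suppose the running total is also reported after step $\lfloor H/2\rfloor$, and all policies, including the benchmark, may use it. Let $\alpha\le1/2$, $\varepsilon\le1/32$, $\delta\le1/4$, $S\ge H$, $A\ge2$, and let $H$ be large. Every $(\delta,\varepsilon)$-correct algorithm uses $\exp(\Omega(\sqrt H))$ expected episodes for some threshold and instance.*

## 8 CONCLUSION AND FUTURE WORK

The polynomial guarantee for CVaR-constrained RL does not extend to episode totals. We have determined the exponent that replaces it, up to polylogarithmic factors that we have not optimized. The case $S\ll H$, efficient planning, and the exact rate with several intermediate reports remain open.

# Appendix

## A PROOFS FOR SECTION 4

*Proof of Lemma 4.1.* We construct a band-limited minorant of $x^+$.

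Let $\Xi$ have density proportional to $\prod_{j=1}^J\big(\frac{\sin(x/j)}{x/j}\big)^2$. Its characteristic function vanishes for $|\omega|\ge2(1+\log J)=\Lambda/B_0^3$. The product is at least $1-\pi^2/18$ on $[-1,1]$. It is at most $(n!/|x|^n)^2$ for every $n\le J$. The density is therefore $O((1+|x|)e^{-2|x|})$ for $|x|\le J$, and $O(Je^{-2J}(J/|x|)^{2J})$ beyond. With $w(x)=e^{-\min(|x|,J)}$, this gives
$$\mathbb E\big[(1+\Xi^2)/w(\Xi)\big]\le B_0$$
uniformly in $J\ge2$.

Since $w(x)w(y)\le w(x+y)\le w(x)/w(y)$, and $\mathbb Ew(\Xi)\ge1/B_0$ by Jensen's inequality,
$$w(x)/B_0\le\mathbb Ew(x+\Xi)\le B_0w(x).$$
By symmetry, $0\le\mathbb E(x+\Xi)^+-x^+=\mathbb E(\Xi-|x|)^+\le B_0w(x)$.

Put $r=\Lambda/\Omega$, $r_0=r/B_0^3$ and $g(y)=y^+-B_0^2r_0w(y/r_0)$. The preceding bounds yield
$$x^+-re^{-|x|/r}-\beta\ \le\ \mathbb Eg(x+r_0\Xi)\ \le\ x^+.\tag{4}$$

The characteristic function of $r_0\Xi$ is supported on $[-\Omega,\Omega]$. By Fourier inversion, the distribution functions of $W+r_0\Xi$ and $W'+r_0\Xi$ differ everywhere by at most
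$$\frac1{2\pi}\int_{-\Omega}^\Omega\frac{\min(3\theta,H|\omega|)}{|\omega|}\,d\omega\le\sqrt{3\theta H\Omega}.$$
By Chebyshev's inequality, they also differ by $O(\Lambda^2/x^2)$ at $|x|\ge2H$. Both $\Lambda$ and $\Omega$ are polynomially bounded in $1/\beta$. For large $B_2$, integration therefore bounds the Wasserstein distance by $\beta/(1+B_0^2)$.

As $g$ is $(1+B_0^2)$-Lipschitz, (4) and smoothness give
$$u'(t)\ge\mathbb Eg(W-t+r_0\Xi)-\beta\ge u(t)-r\,\mathbb Ee^{-|W-t|/r}-2\beta\ge u(t+\varepsilon/4)-4\beta.\qquad\square$$

*Proof of Lemma 4.2.* Generate each summand by drawing two independent copies and choosing one uniformly. Given the copies, $W$ is a constant plus $\sum_hb_h\xi_h$, with $b_h\ge0$ and independent signs $\xi_h$. Put
$$\bar b_h=\min(b_h,r),\qquad\Sigma=\sum_h\bar b_h^2,\qquad q=\min\{1,\varepsilon/(4r)\}.$$
We have $1-|\phi_h(\omega)|^2=\mathbb E[1-\cos2\omega b_h]\le8\Lambda^2\mathbb E\bar b_h^2/r^2$. The hypothesis and a Chernoff bound show that, except with probability $e^{-J}$,
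$$er\sqrt{2J/\Sigma}\le q/12.\tag{5}$$
Condition on copies that satisfy (5).

Fix $t$. Let $G(x)=\frac1r\int_{-\infty}^xe^{-|y-t|/r}dy\in[0,2]$ and $I=\mathbb Ee^{-|W-t|/r}$. The integrand changes by a factor of at most $e$ over distance $r$. Flipping $\xi_h$ moves $W$ across an interval of length $2b_h$. Keeping its two end pieces of length $\bar b_h$ gives $\mathbb E[\xi_hG(W)]\ge\bar b_hI/(er)$.

Let $T=\sum_h\bar b_h\xi_h$ and $s=\sqrt{2\Sigma J}$. Hoeffding's inequality gives $\mathbb E(T-s)^+\le se^{-J}$. Hence
$$\frac{\Sigma I}{er}\le\mathbb E[TG(W)]\le s\big(\mathbb EG(W)+2e^{-J}\big).$$
Also $G(x)\le2\cdot\mathbf 1\{x\ge t+r\}+2e\cdot e^{-|x-t|/r}$. By (5),
$$I\le\frac q6\big(\Pr(W\ge t+r)+eI+e^{-J}\big),$$
so $I\le q\Pr(W\ge t+r)+e^{-J}$. Removing the conditioning adds at most $e^{-J}$. Multiply by $r$, and use $2re^{-J}\le\beta$ and $rq\Pr(W\ge t+r)\le u(t)-u(t+\varepsilon/4)$. □

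## B PAC ANALYSIS (PROOF OF THEOREM 6.1)

### B.1 Estimation

*Proof of Lemma 5.1.* (a) We use Jin et al. (2020, Theorem 3.3). For any $b>0$, their procedure takes $\mathrm{poly}(S,A,H,1/b,\log(1/\delta'))$ episodes and, with probability $1-\delta'/2$, finds a policy mixture with the following property. Whenever some policy reaches $s$ at step $h$ with probability at least $b$, the mixture visits each $(h,s,a)$ with probability at least $b/(2SAH)$.

Polynomially many runs of this mixture estimate $z(s,a)$, and $P(\cdot\mid s,a)$ in total variation, within $b$ at all these pairs. Any policy visits the remaining $(h,s)$ with probability at most $SHb$. A stepwise coupling bounds both required errors by $(S+2)H^2b$. Choose $b$ to make this $\beta_1$.

(b) The CVaR estimate follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For an observation $(\gamma,W)$, assign $C'$ the loss
$$\int_0^H\big(\Pr(W'_\gamma\le x)-\mathbf 1\{W\le x\}\big)^2dx\in[0,H].$$
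Its expected excess over the loss of $C$ is the mean squared $L^2$ distance between the conditional distribution functions. This is at least $(\mathbb Ed_\gamma(C'))^2/H$.

Laws on $[0,1]$ have a Wasserstein $b$-net of size $e^{O(1/b)}$. Moving each cost law by $b$ changes the loss by at most $2Hb$. By Hoeffding's inequality, polynomially many episodes thus estimate all expected losses within $\eta^4/(4H)$. Return the kernels whose empirical loss is within $\eta^4/(2H)$ of the infimum. □

The episode bound of Theorem 6.1 follows. From now on, condition on the success of all calls.

The kernel $C$ always survives. Replacing $P$ by $\widehat P$ changes CVaR by at most $H\beta_1/\alpha\le\varepsilon/8$. Every feasible policy therefore qualifies in Phase III together with $C$, and $f(\pi^j)\le f^*+3\beta_1$. A policy returned in step 2 is thus correct. It remains to show that not all $R$ rounds fail.

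### B.2 Consequences of Probing

Call $(h,s,a,s')$ *likely* if $\pi_{h,s,a}$ makes this transition with probability at least $\beta_1$. Call a path likely if all its transitions are. The probing policy reaches $(h,s)$ with probability within $2\beta_1$ of the maximum. So under any policy, the trajectory is likely except with probability $3S^2AH\beta_1$.

Let $C'$ survive Phase II and let $|\omega|\le1/H$. Using principal logarithms, put $\Delta_{s,a}=\log\phi'_{s,a}(\omega)-\log\phi_{s,a}(\omega)$. Extend $\Delta$ additively to paths.

**Lemma B.1.** *A likely trajectory has $|\Delta(\gamma)|\le3H\eta$. Two likely paths $\sigma,\sigma'$ with the same initial and final times and states have $|\Delta(\sigma)-\Delta(\sigma')|\le4H\eta$.*

*Proof.* Each factor has argument between $0$ and $\omega$, so the logarithms along a trajectory sum to the principal logarithm of $\phi_\gamma$. Moreover $\operatorname{Re}\phi_\gamma\ge\cos1>1/2$. The same holds for $C'$. Hence $|\Delta(\gamma)|\le2d_\gamma(C')$ for every $\gamma$.

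Let $U_h(s)$ be the mean of $\Delta$ over the steps before $h$ under $\pi_{h,s,a}$, given $s_h=s$. It does not depend on $a$. Let $V_h(s)$ be the mean of $\Delta$ from $(h,s)$ onward under $a_0$, with $V_{H+1}=0$.

For a likely transition, condition $\pi_{h,s,a}$ on that transition, and $\pi_{h,s,a_0}$ on $s_h=s$. Since $2\eta^2/\beta_1\le\eta$,
$$|U_h(s)+\Delta_{s,a}+V_{h+1}(s')|\le\eta,\qquad|U_h(s)+V_h(s)|\le\eta.$$
Thus $\Delta_{s,a}$ is within $2\eta$ of $V_h(s)-V_{h+1}(s')$, and $|V_1(s_1)|\le\eta$. Both claims follow by telescoping. □

### B.3 A Witness for Each Failed Round

Suppose all $R$ rounds fail. In round $i$, the true CVaR of $\pi^i$ exceeds $\tau+3\varepsilon/4$. Its CVaR under $(P,C^i)$ is at most $\tau+\varepsilon/4$.

Let $p$ be the probability under $\pi^i$ that
$$u_\gamma(t+\varepsilon/4)>u^i_\gamma(t)+4\beta\quad\text{for some }t.\tag{6}$$
Averaging over $\gamma$ in (1) gives $\varepsilon/2<\varepsilon/4+(4\beta+pH)/\alpha$. So $p>4\beta/H=4S^2AH\beta_1$, and likely trajectories satisfying (6) have probability at least $\beta_1$.

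By Markov's inequality, the probability under $\pi^i$ that $d_\gamma(C^j)>\eta$ for some $j>i$ is at most $R\eta<\beta_1$. We can therefore choose a likely $\gamma_i$ that satisfies (6) and
$$d_{\gamma_i}(C^j)\le\eta\qquad(j>i).\tag{7}$$

Let $\Omega_i\in\{1,2,4,\dots\}$ be least such that $W_{\gamma_i}$ is $(\Lambda/\Omega_i,2\beta)$-smooth. Then $\Omega_i\le\Lambda/\beta$. By Lemma 4.1, $|\phi^i_{\gamma_i}-\phi_{\gamma_i}|>3\theta$ somewhere in $[0,\Omega_i]$. This difference is $2H$-Lipschitz, so it exceeds $2\theta$ at a positive multiple $\omega_i\le\Omega_i$ of $\theta/(2H)$.

For large $B_4$, at most $N^\kappa$ frequencies can occur, each is at most $N^\kappa$, and $\theta\ge N^{-\kappa/10}$. We show that each frequency occurs at most $3N^\kappa$ times. This contradicts $R=N^{3\kappa}$.

### B.4 Counting the Witnesses

Fix $\omega$, and consider only the rounds with $\omega_i=\omega$. Write $\chi_i=\phi_{\gamma_i}(\omega)$ and $\chi_i^j=\phi^j_{\gamma_i}(\omega)$. Then
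$$|\chi_i^i-\chi_i|>2\theta,\qquad|\chi_i^j-\chi_i|\le N^{-9\kappa}\quad(j>i).\tag{8}$$

*Large true values.* Suppose $n=N^3$ rounds have $|\chi_i|\ge N^{-\kappa}$. Since $2^n>(nH+1)^{SA}$, two distinct subsets of these rounds have the same total visit counts. Removing common elements leaves disjoint sets $I,I'$. Let $j$ be their largest element, say $j\in I$. Multiplicativity gives
$$\prod_{i\in I}\chi_i^j/\chi_i=\prod_{i\in I'}\chi_i^j/\chi_i.$$
Every factor with $i\ne j$ is within $N^{-8\kappa}$ of $1$. Hence $|\chi_j^j/\chi_j-1|\le N^{-7\kappa}$, contradicting (8). There are thus fewer than $N^3$ such rounds.

The remaining rounds satisfy
$$|\chi_i|<N^{-\kappa},\qquad|\chi_i^i|\ge\theta,\qquad|\chi_i^j|\le2N^{-\kappa}\quad(j>i).\tag{9}$$
Put $\Omega_0=1$ if $\Psi=H$, and $\Omega_0=\sqrt{Q/\Psi}$ otherwise.

*Low frequencies, $\omega\le1$.* For a $[0,1]$-valued variable of variance $v$ and $0<y\le1$, symmetrization gives $\frac{11}{12}y^2v\le1-|\phi(y)|^2\le y^2v\le\frac14$. So $-y^{-2}\log|\phi_\gamma(y)|$ varies by a factor of at most $2$ over $0<y\le1$, for any kernel. Passing through $y=1/H$ and using Lemma B.1,
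$$-\log|\chi_i|\le-4\log|\chi_i^i|+6H^3\eta.$$
Then $|\chi_i|\ge\theta^4/e$, contradicting (9). No such round exists.

*Middle frequencies, $1<\omega\le\Omega_0$.* Here $\Psi=(H^2Q)^{1/5}$, so $H\Omega_0=\Psi^2\le H^2$ and $\Psi\ge H^{2/5}$. Cut the horizon into at most $\lceil\Psi\rceil$ blocks of length at most $b=2H/\Psi$. Suppose $i<j$, and that $\gamma_i,\gamma_j$ have the same states at all block boundaries.

For their subpaths $\sigma,\sigma'$ in one block, let
$$F=\phi^i_\sigma\phi^j_{\sigma'}-\phi^j_\sigma\phi^i_{\sigma'}.$$
Lemma B.1, applied to $C^i$ and $C^j$, gives $|F|\le8H\eta$ on $[-1/H,1/H]$.

The function $F$ is the Fourier transform of a signed measure on $[0,2b]$ of total mass at most $2$ in absolute value. Its Taylor polynomial of degree $\kappa-1$ therefore has error at most $2(2b|y|)^\kappa/\kappa!$ at $y$. By Chebyshev's extremal inequality, this polynomial is at most $(2H\omega)^\kappa$ times larger at $\omega$ than its maximum on $[-1/H,1/H]$. Since $b\Omega_0=2\Psi$,
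$$|F(\omega)|\le(2H^2)^\kappa\,8H\eta+4(8\Psi)^\kappa/\kappa!\le5e^{-\kappa}\le\frac{\theta^2}{2H}.$$
The last step uses $\log(H/\theta^2)=O(\Psi+\ell\iota)$.

By (9), $|\phi^i_\sigma\phi^j_{\sigma'}|\ge\theta^2$ at $\omega$. Hence $|\phi^j_\sigma\phi^i_{\sigma'}|\ge(1-\frac1{2H})|\phi^i_\sigma\phi^j_{\sigma'}|$ there. Multiplying over the blocks gives $|\chi_i^j\chi_j^i|\ge\theta^2/2$, contradicting (9). So there are at most $S^{\lceil\Psi\rceil}\le N^\kappa$ such rounds.

*High frequencies, $\omega>\Omega_0$.* We claim that, for $i<j$,
$$\sum_{(h,s,a)\in\gamma_i}\big(1-|\phi^j_{s,a}(\omega)|^2\big)\le\kappa/2.\tag{10}$$
This is trivial if $\Psi=H$. Otherwise, take the power of two with $\Omega<\omega\le2\Omega$. Then $1\le\Omega<\Omega_i$, so $W_{\gamma_i}$ is not $(\Lambda/\Omega,2\beta)$-smooth. By (7), $W^j_{\gamma_i}$ is not $(\Lambda/\Omega,\beta)$-smooth. Lemma 4.2 bounds the sum by
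$$B_3\Lambda^2J(1+4\Lambda^2\Psi/\ell)=O(\iota^5(\ell+\Psi)),$$
which proves (10).

Call a triple $(h,s,a)$ *small for $j$* if $|\phi^j_{s,a}(\omega)|^2<1/2$. Let $\mathcal X_j$ consist of the small triples that are not on $\gamma_j$. By (10), $|\mathcal X_j\cap\gamma_i|\le\kappa$ for $i<j$.

This intersection is nonempty. Otherwise, the small factors of $\gamma_i$ all occur in $\gamma_j$, and their moduli multiply to at least $\theta$. By (10), the other moduli multiply to at least $e^{-\kappa/2}$. Then $|\chi_i^j|\ge\theta e^{-\kappa/2}$, contradicting (9).

The polynomial $p_j(\gamma)=\prod_{l=1}^\kappa(|\mathcal X_j\cap\gamma|-l)$ thus vanishes at $\gamma_i$ for $i<j$, but not at $\gamma_j$. These polynomials are linearly independent. They have degree at most $\kappa$ in the $SAH$ indicator variables of $\gamma$, so there are at most $(SAH+1)^\kappa\le N^\kappa$ of them. This completes the proof of Theorem 6.1. □

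## C LOW-VARIANCE REALIZATION (PROOF OF LEMMA 7.2)

We pair the zeros of $\mathcal R$ with nearby poles, and realize each pair by two variables that are rarely nonzero.

*Step 1: real factors.* Substituting $x=i\tan\vartheta$ shows that
$$\frac{(1+x)^n+(1-x)^n}2=\prod_{j=1}^{\lfloor n/2\rfloor}\Big(1+\frac{x^2}{t_{n,j}^2}\Big),\qquad t_{n,j}=\tan\frac{(2j-1)\pi}{2n}.\tag{11}$$
The $m/2$ intervals $[t_{m+1,j},t_{m,j}]$ are disjoint and lie in $[1/m,m]$. Their images under $t\mapsto t^{2/k}$ lie in $[1/2,2]$. Subdivide the images into at most $2m$ intervals $[s,s']$ of length at most $1/m$. With $y=\cos^2\omega$, telescoping gives
$$\mathcal R\ \propto\ \prod_{[s,s']}\frac{y^k+s^k}{y^k+s'^k}=\prod_{[s,s']}\ \prod_{\zeta^k=-1}\frac{y-\zeta s}{y-\zeta s'}.$$

*Step 2: complex factors.* Let $w=e^{2i\omega}$ and $\mathcal Y(w)=(2+w+w^{-1})/4$, so that $y=\mathcal Y(w)$. Let $a,b$ lie outside the unit circle and solve $\mathcal Y(a)=\zeta s$ and $\mathcal Y(b)=\zeta s'$. Both have modulus at most $11$.

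If $\zeta=-1$, both are negative reals. Otherwise $|\operatorname{Im}\zeta s|,|\operatorname{Im}\zeta s'|\ge1/k$. Since $|\operatorname{Im}\mathcal Y(b)|\le|\operatorname{Im}b|/4$, the argument $\vartheta$ of $b$ then satisfies $|\sin\vartheta|\ge1/(3k)$.

In both cases, $\zeta s$ and $\zeta s'$ are at distance at least $1/k$ from $[0,1]$, the image of the unit circle. The identity $\mathcal Y(v)-\mathcal Y(v')=\frac14(v-v')(1-\frac1{vv'})$ now gives
$$|a|,|b|\ge1+2/k,\qquad|a-b|\le4k/m.$$

Also $\mathcal Y(w)-\mathcal Y(b)=-\frac b4(1-w/b)(1-w^{-1}/b)$. Grouping conjugates, we obtain $\mathcal R\propto\prod|r(w)|^2$ over at most $2mk$ real rational functions, each of the form
$$r(w)=\frac{1-w/a}{1-w/b}\quad(\zeta=-1)\qquad\text{or}\qquad r(w)=\frac{(1-w/a)(1-w/\bar a)}{(1-w/b)(1-w/\bar b)}.$$

*Step 3: nonnegative coefficients.* Fix one factor $r$. Put $v=w/|b|$, $L=k^2$ and $\mu=120k/m$. We have
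$$\frac{1-w/a}{1-w/b}=1+(1-b/a)\sum_{j\ge1}(w/b)^j.$$
For large $m$, the coefficients of $v,\dots,v^L$ in $r$ therefore have modulus at most $12k/m$.

Start from $q_0(v)=1+\mu\sum_{j=1}^Lv^j$, whose coefficients sum to at most $2$. We add nonnegative coefficients of total at most $8$, in degrees $L/2<j\le L$, to obtain a polynomial $q$ with $q(e^{i\vartheta})=0$.

If $\zeta=-1$, add $q_0(-1)v^L$, noting that $L$ is odd. Otherwise, it suffices that the convex hull of $\{e^{ij\vartheta}:L/2<j\le L\}$ contain the disc of radius $1/4$ about $0$. If it did not, some $\varphi$ would give $x_j:=\cos(j\vartheta-\varphi)<1/4$ for all these $j$. Then $(1+x_j)(1/4-x_j)\ge0$. But summing geometric series shows that $x_j$ averages to $O(1/k)$ and $x_j^2$ to $1/2+O(1/k)$. The product would average to $-1/4+O(1/k)$, a contradiction.

The real polynomial $q$ is divisible by the denominator of $r$. So $p=qr$ is a real polynomial of degree at most $L$, with constant term $1$. Its other coefficients differ from those of $q$ by at most $10\cdot12k/m=\mu$. They are therefore nonnegative.

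*Step 4: variances.* Returning to the variable $w$ multiplies the $j$th coefficient by $|b|^{-j}$. For $j>L/2$, this is at most $e^{-k/2}\le1/m$. The nonconstant coefficients of $p$ and $q$ in $w$ thus sum to $O(k^3/m)$.

After normalization, $p$ is the generating function of a variable $\xi\in\{0,\dots,L\}$ that is nonzero with probability $O(k^3/m)$. For an independent copy $\xi'$, the variable $2(\xi-\xi')$ has variance $O(k^7/m)$ and characteristic function proportional to $|p|^2$.

Let $X$ be the sum of independent such variables, one for each factor $r$. Define $Y$ from the polynomials $q$ in the same way. Then $\phi_X\propto\mathcal R\phi_Y$, and evaluation at $\omega=0$ gives equality. □

## D PROOFS OF THE LOWER BOUNDS

Throughout, $m$ is large and even, and $\rho=e^{-m/15}$.

### D.1 A Lock That Hides Its Key

In this subsection, $k\le m$ is any odd integer. The variables $X,Y$ are any even-valued variables bounded by $m^2$ in absolute value, with $\phi_X=\mathcal R\phi_Y$.

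Let $W_i$ be the sum of $i$ copies of $X$ and $m-i$ copies of $Y+Z$, with all variables independent. Let $\widetilde W$ be $W_0$ conditioned to be even, an event of probability $1/2$.

**Lemma D.1.** *In total variation, $W_i$ is within $\rho$ of $W_0$ for $i\le3m/4$, and $W_m$ is within $\rho$ of $\widetilde W$.*

*Proof.* The characteristic functions are
$$\phi_{W_i}=\phi_Y^m\mathcal R^i\Big(\frac{1+x}2\Big)^{m-i},\qquad\phi_{\widetilde W}=\phi_Y^m\Big[\Big(\frac{1+x}2\Big)^m+\Big(\frac{1-x}2\Big)^m\Big].$$
By (3), $\mathcal R$ is even in $x$ and $0<\mathcal R\le(1+|x|)/2$. For the second claim we may therefore assume $x\ge0$.

If $x\ge1/2$, then $|\mathcal R-(1+x)/2|\le2^{-m}$, so both differences are $O(m2^{-m})$. If $x<1/2$, every term is at most $(3/4)^{m/4}$ in modulus. Fourier inversion bounds the difference at each atom by the same amounts. There are $O(m^3)$ atoms, and $\frac14\log\frac43>\frac1{15}$. □

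A *lock* is a chain of $m$ junctions, with a secret *key* in $\{0,1\}^m$. At each junction, the two actions lead through separate deterministic corridors to the next junction, or to the exit after the last one. A corridor takes $d$ steps, including the step at the junction, and actions inside it have no effect. The lock has $m(2d-1)$ states and no performance cost.

The key's corridor carries the independent summands of $X$, and the other carries those of $Y+Z$. We divide these summands into $d$ groups, one per step. A step whose group has sum $g$ has risk cost $1/2+g/(2\Gamma)$, where $\Gamma$ bounds all $|g|$.

A word of $m$ choices that agrees with the key in $i$ places therefore has total cost $md/2+W_i/(2\Gamma)$. Call the word *close* if $i>3m/4$.

**Lemma D.2.** *Suppose the key affects observations only through the lock's total cost, revealed after the word is chosen. Suppose also that every correct output gives close words probability more than $\rho$, conditional on entering the lock. If $\delta\le1/4$, a $(\delta,\varepsilon)$-correct algorithm uses at least $e^{m/16}/2$ expected episodes for some key.*

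*Proof.* Draw the key uniformly, and truncate the algorithm after $e^{m/16}$ episodes. Compare with a null lock in which every corridor carries $Y+Z$.

The null run is independent of the key. By Hoeffding's inequality, each word it plays is close with probability at most $e^{-m/8}$. By Markov's inequality, its output gives close words mass above $\rho$ with probability at most $e^{-m/8}/\rho=o(1)$.

By Lemma D.1, the two runs can be coupled to agree except with probability $e^{m/16}(\rho+e^{-m/8})=o(1)$. So the true run stops in time with a correct output with probability $o(1)$. It must therefore exceed the limit with probability at least $1/2$. □

### D.2 The CVaR Gap

**Lemma D.3.** *Take $k,X,Y$ from Lemma 7.2, and suppose $\log2\le\ell\le m$. For some $\alpha'\in[\alpha,1]$,*
$$\mathrm{CVaR}_{\alpha'}(W_0)-\mathrm{CVaR}_{\alpha'}(\widetilde W)\ge k^{-5}\sqrt{\ell/m}.$$

*Proof.* Let $T(t)=\Pr(W_0\ge t)$ and $D(t)=\mathbb E(W_0-t)^+-\mathbb E(\widetilde W-t)^+$. At level $T(t)>0$, the point $t$ minimizes (1) for $W_0$. The CVaR gap at that level is thus at least $D(t)/T(t)$.

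Let $g$ be the maximum of this ratio over even $t$ with $T(t)\ge\alpha$. It exists because both variables are bounded and have mean zero. Fix $\sigma^2=O(mk^8)$ with $\sigma^2\ge\max\{mk^8,\operatorname{Var}W_0\}$.

*Case $\ell\le4k$.* We have $T(0)\ge1/2$, $\phi_{W_0}\ge0$ and $\phi_{\widetilde W}(\omega)=\phi_{W_0}(\omega)+\phi_{W_0}(\omega+\pi)$. Fejér's identity $|n|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos n\omega}{1-\cos\omega}d\omega$ gives
$$g\ge D(0)=\frac1{4\pi}\int_{-\pi}^\pi\frac{\phi_{W_0}(\omega+\pi)}{1-\cos\omega}\,d\omega\ge\frac1{8\pi\sigma},$$
since $\phi_{W_0}\ge1/2$ on $[-1/\sigma,1/\sigma]$. This suffices for large $m$.

*Case $\ell>4k$.* We average over $t$ with an exponential weight. Put $\lambda=\sqrt\ell/(4\sigma)\le1/(4k^4)$ and $M=\mathbb Ee^{\lambda W_0}\ge1$. Then
$$M_-:=\mathbb E(-1)^{W_0}e^{\lambda W_0}=M\Big(\frac{1-\cosh^k\lambda}{1+\cosh^k\lambda}\Big)^m,\qquad|M_-|\le2^{-m}M.$$

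The sum $\sum_{t\text{ even}}e^{\lambda t}(n-t)^+$ equals $e^{\lambda n}/(2\sinh^2\lambda)$ for even $n$. For odd $n$, it has an extra factor $\cosh\lambda$. Since $D(t)=-\mathbb E(-1)^{W_0}(W_0-t)^+$,
$$\sum_{t\text{ even}}e^{\lambda t}D(t)=\frac M{4(\cosh\lambda+1)}-\frac{M_-}{4(\cosh\lambda-1)}\ge\frac M{10}.$$

The terms with $T(t)\ge\alpha$ contribute at most $g\sum_{t\in\mathbb Z}e^{\lambda t}T(t)\le2gM/\lambda$.

For the other terms, use $D(t)\le\mathbb E(W_0-t)^+$ and $\sum_{j\ge1}je^{-\lambda j}\le\lambda^{-2}$. By Cauchy–Schwarz, they contribute at most $\lambda^{-2}(\alpha\,\mathbb Ee^{2\lambda W_0})^{1/2}$. The summands of $W_0$ are symmetric and bounded by $2k^2$, so $\mathbb Ee^{2\lambda W_0}\le e^{4\lambda^2\sigma^2}=e^{\ell/4}$. This contribution is therefore at most $16\sigma^2e^{-3\ell/8}\le16\sigma^2m^{-3}=o(1)$.

Hence $g\ge\lambda/40$, which suffices. □

### D.3 Proof of Theorem 7.1

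Extra states are made unreachable, and extra actions duplicate existing ones.

*The bound $1/\alpha$.* Let $\tau=1/4$, with costs only at the first step. One action has performance cost $1$ and no risk. The other has no performance cost. Its risk cost is zero in the first instance and Bernoulli$(\alpha)$ in the second.

Correct outputs choose this action with probability at least $3/4$ in the first instance, and at most $1/2$ in the second. Runs of at most $1/(4\alpha)$ episodes differ by at most $1/4$ in total variation. On the first instance, the algorithm therefore stops that early with probability at most $2\delta+1/4\le3/4$. It uses at least $1/(16\alpha)$ expected episodes.

*Parameters.* We may now assume that $\Psi$ is large. Let $m$ be the largest even integer at most $\Psi/\log^{17}\Psi$. We may also assume $\ell\le m/30$, since otherwise the first bound suffices.

Use the variables of Lemma 7.2, and set
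$$d=\min\{m,\lfloor(H-1)/m\rfloor\}\ge\tfrac12\min\{m,H/m\}.$$
Each group needs at most $3mk/d$ summands, so we can take $\Gamma=6mk^3/d$. In cost units, the gap of Lemma D.3 is
$$G=\frac{d\sqrt\ell}{12k^8m^{3/2}}\ge\frac\varepsilon{24k^8}\min\Big\{\sqrt{\frac Qm},\sqrt{\frac{H^2Q}{m^5}}\Big\}\ge\frac{\varepsilon\sqrt{\Psi/m}}{24k^8}\ge6\varepsilon.$$
Also $G\ge m^{-2}$. Lock costs lie in $[0,m^2]$, so a change of $2\rho$ in total variation changes their $\mathrm{CVaR}_{\alpha'}$ by at most $2\rho m^2/\alpha\le G/6$.

*The instance.* At the initial state, the agent abstains or proceeds. Abstaining has total performance cost $H$ and no risk. Proceeding enters the lock with probability $\alpha/\alpha'$, and otherwise enters a cost-free absorbing state. The lock exits to that state. There are $m(2d-1)+3\le2H$ states.

Set
$$\tau=\frac{md}2+\frac{\mathrm{CVaR}_{\alpha'}(\widetilde W)}{2\Gamma}+\frac G3\in[0,H].$$
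For a policy that always proceeds, $\mathrm{CVaR}_\alpha(C^\pi)$ equals the $\mathrm{CVaR}_{\alpha'}$ of its lock cost. By Lemma D.1, following the key gives CVaR at most $\tau-G/6\le\tau-\varepsilon$. Thus $f^*=0$, and an optimal policy is strictly feasible.

*Correct outputs.* An $\varepsilon$-optimal policy abstains with probability $q\le\varepsilon/H$. Suppose it gives close words conditional probability at most $\rho$. Its lock cost is then within $2\rho$ of the null law, and so has $\mathrm{CVaR}_{\alpha'}$ at least $\tau+G/2$.

Abstention retains at least a fraction $1-q$ of this value. Hence
$$\mathrm{CVaR}_\alpha(C^\pi)\ge\tau+G/2-qH\ge\tau+2\varepsilon,$$
and the policy is not correct. Lemma D.2 completes the proof. □

### D.4 Proof of Theorem 7.3

Take $k=1$. Let $X$ be the sum of $m/2$ independent variables with characteristic functions $(t^2+\cos^2\omega)/(t^2+1)$, for $t=t_{m+1,j}$. Define $Y$ likewise with $t=t_{m,j}$. These variables are symmetric and take values in $\{0,\pm2\}$. By (11), $\phi_X=\mathcal R\phi_Y$.

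Let $d=m/2+1$ and $\Gamma=2$, where $m$ is the largest even integer with $4md\le H$. The episode starts in the lock and exits to an absorbing state. There, one action has risk cost $1/2$ and no performance cost. The other has performance cost $1/2$ and no risk. Set $\tau=md$.

Every policy satisfies $f(\pi)+\mathbb EC^\pi=H/2$. Under the key, the lock cost is a multiple of $1/2$ in $[0,\tau]$. After the report, the policy has enough steps to raise its total to exactly $\tau$. Since feasibility implies $\mathbb EC^\pi\le\tau$, we get $f^*=H/2-\tau$.

A correct output therefore has $\mathbb EC^\pi\ge\tau-\varepsilon$. By (1) and $\alpha\le1/2$,
$$\min_t\mathbb E|C^\pi-t|=\mathrm{CVaR}_{1/2}(C^\pi)-\mathbb EC^\pi\le2\varepsilon\le1/16.$$

Given any word other than the key, $C^\pi$ lies in $\frac12\mathbb Z$ or in $\frac14+\frac12\mathbb Z$, with probability $1/2$ each. Its conditional mean distance from any $t$ is then at least $1/8$. A correct output must thus play the key with probability at least $1/2$. Lemma D.2 applies with $m=\Theta(\sqrt H)$. □
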